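\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{Approximating the core of incomplete convex games in volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If only some values of a convex game are known, its core can be approximated by the weak core, the union of the cores of all convex extensions. We show that polynomially many values, chosen adaptively by a deterministic algorithm, give a weak core whose volume is at most $110^{n-1}$ times the volume of the true core, where $n$ is the number of players. A factor exponential in $n$ is unavoidable even with $2^{n/6}$ values. For superadditive extensions, and for the intersection of the cores of convex extensions, polynomially many values can leave a factor $n^{\Omega(n)}$. Our result also yields a deterministic polynomial-time $2^{O(n)}$-approximation of the volume of any base polytope given by a value oracle. For weak cores of monotonic convex player-centered games, that is, for polymatroids, we estimate the volume within $(1+\varepsilon)^{n-1}$ for every fixed $\varepsilon>0$.
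\end{abstract}

\section{Introduction}

Cooperative game theory studies how a jointly created benefit should be shared. Its basic notion of stability is the core, the set of payoff vectors on which no coalition can improve. The core is best understood for convex games \cite{Shapley}. Their cores are known in combinatorial optimization as base polytopes \cite{Fujishige} and in geometry as generalized permutohedra \cite{Postnikov}.

A game on $n$ players has $2^n-1$ values, and in practice few of them can be determined. \emph{Incomplete games}, in which the values are known only on a collection $\K$ of coalitions, go back to Willson \cite{Willson}. Masuya and Inuiguchi \cite{MI} studied their superadditive extensions. \v{C}ern\'y \cite{Cerny} approximated the core by the union and by the intersection of the cores of all extensions in a given class, called the \emph{weak} and the \emph{strong core}. \v{C}ern\'y and Grabisch \cite{CG} carried this out for \emph{player-centered} games, where $\K$ consists of the coalitions containing one player. They asked how the available information trades off against the strength of an approximation, and named volume as a possible measure of strength. \'Uradn\'ik et al.\ \cite{Uradnik} considered which values should be revealed when the object of interest is the Shapley value.

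\medskip

We address two questions. The first is whether polynomially many values can make the weak core comparable in volume to the true core. For uniform approximation the picture is negative: polynomially many values do not determine a monotonic submodular function on all sets within a factor $o(\sqrt n/\log n)$ \cite{GHIM}.

The second question is whether the volume of the core can be estimated with certainty from polynomially many values. Random sampling gives an estimate that is accurate with high probability \cite{DFK}. For general convex bodies given by an oracle, however, deterministic polynomial-time algorithms lose a factor $n^{\Omega(n)}$ \cite{BF}. Better deterministic estimates exist for certain polytopes with an explicit list of constraints \cite{BR,Explicit}, but a core has exponentially many constraints. In the discrete setting, the bases of a matroid of rank $r$ can be counted deterministically within $2^{O(r)}$ \cite{AOV}. For the volume of a polymatroid, the factor $e^n$ follows from a classical comparison with a box and a simplex (see, e.g., \cite{KK}). For general base polytopes, we know of no earlier deterministic polynomial-time bound better than the factor $n^{O(n)}$ given by ellipsoidal rounding \cite{GLS}.

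\medskip

For convex games, both answers are positive. We give a deterministic algorithm that adaptively asks for polynomially many values and computes a number $V$. The true core then has volume at least $10^{-(n-1)}V$, and the weak core over all convex extensions has volume at most $11^{n-1}V$ (Theorem~\ref{thm:main}). The loss is therefore a constant factor per dimension. This constant cannot be brought arbitrarily close to $1$, even with $2^{n/6}$ values (Theorem~\ref{thm:lower}). With superadditive extensions, or with the strong core, the loss from polynomially many values can be $\Omega(\sqrt{n/\log n})$ per dimension (Theorems~\ref{thm:super} and~\ref{thm:strong}).

For monotonic convex player-centered games, whose weak cores are exactly the polymatroids, the second question has a sharper answer. For every fixed $\varepsilon>0$, the volume can be estimated in deterministic polynomial time within $1+\varepsilon$ per dimension (Theorem~\ref{thm:ptas}).

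\medskip

Section 2 collects definitions and known results. Section 3 shows that, on a quarter of the players, the core of a convex game behaves like a box. Section 4 contains the approximations and their limits.

\section{Preliminaries}

We fix $N=\{1,\dots,n\}$ with $n\ge2$ and put $d=n-1$. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$ and denote by $x_S$ its restriction to $S$. We abbreviate $\{i\}$ to $i$ and put $t_+=\max\{t,0\}$. The Euclidean and operator norms are denoted by $\|\cdot\|$.

\subsection{Classical cooperative games}

\begin{definition}
A \emph{game} is a function $v\colon2^N\to\R$ with $v(\emptyset)=0$. It is
\begin{enumerate}
\item \emph{monotonic} if $v(S)\le v(T)$ for $S\subseteq T$;
\item \emph{superadditive} if $v(S)+v(T)\le v(S\cup T)$ for disjoint $S,T$;
\item \emph{convex} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$.
\end{enumerate}
The classes of superadditive, convex, and monotonic convex games are $S^n$, $C^n$ and $C^n_+$.
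\end{definition}

Convexity is equivalent to nonnegativity of all \emph{second differences}
\[
v(S\cup\{i,j\})-v(S\cup i)-v(S\cup j)+v(S),\qquad i,j\notin S,\ i\ne j.
\]
We call $p$ \emph{submodular} if $-p$ is a convex game. A monotonic submodular $p$ on a set $X$ defines the \emph{polymatroid}
\[
P(p)=\{z\in\R^X\mid z\ge0,\ z(A)\le p(A)\text{ for all }A\subseteq X\}.
\]

Algorithms access a set function through an oracle returning its values, which we take to be rational. An algorithm is \emph{efficient} if it is deterministic, asks for a number of values polynomial in $n$, and runs in time polynomial in $n$ and the encoding length of the values.

\begin{theorem}\label{thm:tools}
The following tasks have efficient algorithms.
\begin{enumerate}
\item \cite{GLS} Find a set minimizing a submodular function.
\item \cite{Fujishige80} For monotonic submodular $p$, find $w\in P(p)$ such that $w(A)=p(A)$ for every set of the form $A=\{i\mid w_i\le t\}$.
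\item \cite{Groenevelt} Minimize a separable, strictly convex quadratic function over $P(p)$.
\end{enumerate}
\end{theorem}

The vector $w$ gives the comparison with a box and a simplex mentioned above.

\begin{lemma}\label{lem:box}
Let $p$ be monotonic and submodular on $X$, with $p(i)>0$ for all $i$. The vector $w$ of Theorem~\ref{thm:tools} is positive, and
\[
\prod_{i\in X}[0,w_i]\subseteq P(p)\subseteq\Big\{z\ge0\ \Big|\ \sum_{i\in X}z_i/w_i\le|X|\Big\}.
\]
\end{lemma}
\begin{proof}
The set $A$ on which $w$ is smallest has $w(A)=p(A)>0$, so $w>0$. The first inclusion is clear. Put $A_t=\{i\mid 1/w_i\ge t\}$. For $z\in P(p)$,
\[
\sum_i z_i/w_i=\int_0^\infty z(A_t)\,dt\le\int_0^\infty w(A_t)\,dt=|X|.\qedhere
\]
\end{proof}

\subsection{The core and its volume}

\begin{definition}
The \emph{core} of $v$ is $\Core(v)=\{x\in\R^N\mid x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\}$.
\end{definition}

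The \emph{volume} of a subset of the hyperplane $x(N)=v(N)$ is its $d$-dimensional Lebesgue measure after deleting one coordinate. It does not depend on which coordinate is deleted.

Every ordering of the players defines a \emph{marginal vector}, which pays $v(S\cup i)-v(S)$ to a player $i$ with set of predecessors $S$.

\begin{theorem}[\cite{Shapley,Fujishige}]\label{thm:shapley}
The core of a convex game is the convex hull of its marginal vectors. For convex $u$ and $v$, we have $\Core(u+v)=\Core(u)+\Core(v)$. If $v$ is convex and integer-valued and $x\in\Core(v)$, then $\Core(v)$ contains an integer vector between $\lfloor x\rfloor$ and $\lceil x\rceil$.
\end{theorem}

\begin{lemma}\label{lem:proj}
For convex $v$ and $Y\subsetneq N$, the projection of $\Core(v)$ to $\R^Y$ is
\[
\{x\in\R^Y\mid v(S)\le x(S)\le v(N)-v(N\setminus S)\text{ for all }S\subseteq Y\}.
\]
In particular, together with $x\le x'$ it contains every $z$ with $x\le z\le x'$.
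\end{lemma}
\begin{proof}
Merge $N\setminus Y$ into one player. The resulting game is convex, and the displayed set is its core in the coordinates $Y$. This set clearly contains the projection. Conversely, each marginal vector of the merged game comes from a marginal vector of $v$, so Theorem~\ref{thm:shapley} gives equality.
\end{proof}

\subsection{Incomplete cooperative games}

An \emph{incomplete game} $(N,\K,v)$ specifies $v(S)$ only for $S\in\K\subseteq2^N$. We always assume $\emptyset,N\in\K$. For a class $C$ of games, a \emph{$C$-extension} is a game in $C$ that agrees with $v$ on $\K$.

\begin{definition}[\cite{Cerny,CG}]
The \emph{weak core} $\cup\Core(C,\K)(v)$ is the union of the cores of all $C$-extensions. The \emph{strong core} $\cap\Core(C,\K)(v)$ is their intersection.
\end{definition}

For each of our three classes, the pairs $(u,x)$ with $u$ an extension and $x\in\Core(u)$ form a polyhedron. Its projection, the weak core, is therefore a polyhedron too.

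\section{Structure of the core of a convex game}

In this section, $v$ is convex. We fix the payoffs outside a coalition $W$ and study how much freedom is left inside $W$.

\subsection{Width functions}

The \emph{width function} of $v$ is $h(S)=v(N)-v(S)-v(N\setminus S)$. It is nonnegative, submodular and \emph{symmetric}, meaning that it takes equal values on complementary sets. For $A\subseteq W\subseteq N$, let
\[
h_W(A)=\min\{h(S)\mid S\cap W=A\}.
\]
By Theorem~\ref{thm:tools}, this value can be computed efficiently.

\begin{lemma}\label{lem:width}
The function $h_W$ is symmetric and submodular on $W$. A vector $y$ vanishing outside $W$ is a difference of two elements of $\Core(v)$ if and only if $|y(A)|\le h_W(A)$ for all $A\subseteq W$, that is, if and only if $y_W\in\Core(-h_W)$.
\end{lemma}
\begin{proof}
Since $h\ge0$, we have $h_W(\emptyset)=0$. Symmetry follows by taking complements. Submodularity follows by applying that of $h$ to two minimizers.

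The set $-\Core(v)$ is the core of the convex game $S\mapsto v(N\setminus S)-v(N)$. By Theorem~\ref{thm:shapley},
\[
\Core(v)-\Core(v)=\Core(-h)=\{y\mid |y(S)|\le h(S)\text{ for all }S\}.
\]
If $y$ vanishes outside $W$, then $y(S)=y(S\cap W)$, which gives the claim.
\end{proof}

\subsection{Almost monotonic coalitions}

Lemma~\ref{lem:box} does not apply to $h_W$, which is not monotonic. However, a submodular function is monotonic on the subsets of any local maximum, an observation that also underlies the local search in \cite{FMV}. By symmetry, the complement of a local maximum is again one, so one of the two is large.

We need an efficient version whose error is small relative to each player's own width. For this we group the players by scale, as is done for approximate equilibria in \cite{CFGS}.

\begin{lemma}\label{lem:local}
Let $g$ be symmetric and submodular on $W$, where $|W|=m\ge2$ and $g(i)>0$ for all $i$. One can efficiently find $X\subsetneq W$ with $|X|\ge m/4$ such that
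\[
p(A)=g(A)+\frac1{20m}\sum_{i\in A}g(i)
\]
is monotonic on the subsets of $X$ and satisfies $\frac{19}{20}p\le g\le p$ there.
\end{lemma}
\begin{proof}
Put $\alpha=1/(20m)$ and $M=4m/\alpha$. Submodularity and symmetry give
\begin{equation}\label{eq:lip}
|g(S\triangle i)-g(S)|\le g(i).
\end{equation}
Place $i$ in \emph{band} $b\in\Z$ if $M^b\le g(i)<M^{b+1}$. Let $I$ be the union of the even bands or of the odd bands, chosen so that $|I|\ge m/2$.

Start with $S=\emptyset$ and process the nonempty bands of $I$ from the highest to the lowest. While some $i$ in the current band satisfies $g(S\triangle i)>g(S)+\alpha g(i)/2$, replace $S$ by $S\triangle i$. By \eqref{eq:lip}, the total gain in band $b$ is at most $mM^{b+1}$. Every step gains at least $\alpha M^b/2$, so the number of steps is polynomial.

Once the band of $i$ is finished, only players $j$ with $g(j)<g(i)/M$ are moved. By \eqref{eq:lip}, this changes $g(S\triangle i)-g(S)$ by at most $2mg(i)/M=\alpha g(i)/2$. Hence the final set satisfies
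\[
g(S\triangle i)\le g(S)+\alpha g(i)\qquad\text{for all }i\in I.
\]
The same holds for $W\setminus S$. We may thus assume that $X=S\cap I$ has at least $m/4$ elements. For $i\in A\subseteq X$, submodularity gives
\[
g(A)-g(A\setminus i)\ge g(S)-g(S\setminus i)\ge-\alpha g(i).
\]
Therefore $p$ is monotonic on $X$. Also $X\ne W$, because $g(W)-g(W\setminus i)=-g(i)$. Finally, $g(i)\le p(i)\le p(A)$ for $i\in A$, so $0\le p(A)-g(A)\le\alpha m\,p(A)=p(A)/20$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $v$ be convex, and let $W\subseteq N$ satisfy $|W|\ge2$ and $h_W(i)>0$ for all $i\in W$. One can efficiently find $X\subsetneq W$ with $|X|\ge|W|/4$ and a positive $w\in\R^X$ with the following properties.
\begin{enumerate}
\item If $x,x'\in\Core(v)$ agree outside $W$, then $\sum_{i\in X}|x_i-x'_i|/w_i\le2|X|$.
\item There is $x\in\Core(v)$ such that the projection to $\R^X$ of
\[
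Q=\{x'\in\Core(v)\mid x'_{N\setminus W}=x_{N\setminus W}\}
\]
contains $x_X+\prod_{i\in X}[0,\frac{19}{20}w_i]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:local} to $g=h_W$, and then Lemma~\ref{lem:box} to the resulting submodular function $p$.

For the first property, let $y=x-x'$ and let $z$ be the positive part of $y_X$. For $A\subseteq X$, put $A^+=\{i\in A\mid y_i>0\}$. By Lemma~\ref{lem:width},
\[
z(A)=y(A^+)\le h_W(A^+)\le p(A^+)\le p(A).
\]
Thus $z\in P(p)$, and so $\sum z_i/w_i\le|X|$. The negative part satisfies the same bound.

For the second property, $w'=\frac{19}{20}w$ satisfies $0\le w'(A)\le h_W(A)$ for $A\subseteq X$. By Lemma~\ref{lem:proj} for the game $-h_W$, the vector $w'$ extends to an element of $\Core(-h_W)$. By Lemma~\ref{lem:width}, there are $x,x'\in\Core(v)$ that agree outside $W$ and have $x'_X=x_X+w'$. Now apply the last assertion of Lemma~\ref{lem:proj} to $v$ and $Y=(N\setminus W)\cup X$.
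\end{proof}

\section{Approximations of the core}

\subsection{Convex extensions}

We apply Theorem~\ref{thm:structure} repeatedly. The algorithm cannot tell two convex extensions apart, so its conclusions hold for all of them at once.

\begin{theorem}\label{thm:main}
There is an efficient algorithm which, given a convex game $v$, adaptively asks for the values of a collection $\K$ and returns $V\ge0$ such that
\[
10^{-d}\,V\ \le\ \vol\Core(u)\ \le\ \vol\big({\cup\Core}(C^n,\K)(v)\big)\ \le\ 11^{d}\,V
\]
for every convex extension $u$ of $(N,\K,v)$, and in particular for $u=v$.
\end{theorem}
\begin{proof}
First ask for the values of $\{1\},\{1,2\},\dots,N$. They determine a marginal vector $a$ that lies in the core of every convex extension. Put $W_1=N$. While $|W_j|\ge2$, proceed as follows.

If $h_{W_j}(i)=0$ for some $i\in W_j$, we have found a proper nonempty $S$ with $v(S)+v(N\setminus S)=v(N)$. Once these values are known, the whole weak core satisfies $x(S)=v(S)$ and has volume zero. We return $V=0$.

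Otherwise, Theorem~\ref{thm:structure} gives a set $X_j\subsetneq W_j$ and weights $w_i$ for $i\in X_j$. We put $W_{j+1}=W_j\setminus X_j$ and $k_j=|X_j|$.

When a single player $r$ remains, we return $V=\prod_{i\ne r}w_i$. The sets $X_1,\dots,X_J$ partition $N\setminus r$, and we measure volumes in these coordinates. Let $\K$ consist of $\emptyset$ and all coalitions that were asked for. On any convex extension, the algorithm receives the same answers and produces the same sets and weights. Both properties of Theorem~\ref{thm:structure} therefore hold for every convex extension.

\smallskip
\emph{The upper bound.} Let $x\in\Core(u)$ and $x'\in\Core(u')$ for convex extensions $u,u'$. Then $(x+a)/2$ and $(a+x')/2$ both lie in the core of the convex extension $(u+u')/2$. If $x$ and $x'$ agree on $X_1\cup\dots\cup X_{j-1}=N\setminus W_j$, the first property gives
\[
\sum_{i\in X_j}|x_i-x'_i|/w_i\le4k_j.
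\]
Fix the coordinates outside $W_j$, and let $F$ be the convex set of values that $x_{X_j}$ can then take in the weak core. The set $F-F$ lies in the cross-polytope just described. By the Brunn--Minkowski inequality,
\[
\vol F\le2^{-k_j}\vol(F-F)\le\frac{(4k_j)^{k_j}}{k_j!}\prod_{i\in X_j}w_i\le(4e)^{k_j}\prod_{i\in X_j}w_i.
\]
Integrating successively over $X_J,\dots,X_1$ bounds the volume of the weak core by $(4e)^dV\le11^dV$.

\smallskip
\emph{The lower bound.} Let $Q_j\subseteq\Core(u)$ be the set given by the second property at step $j$, and put $\theta_j=\frac14(\frac34)^{j-1}$. Since $\sum_j\theta_j\le1$, the convex set $\Core(u)$ contains a translate of $\sum_j\theta_jQ_j$.

On $B_j=\sum_{l\ge j}\theta_lQ_l$, the coordinates outside $W_j$ are constant. We measure $B_j$ in the coordinates $W_j\setminus r$, with the convention $\vol B_{J+1}=1$. Above each point of a translate of $\prod_{i\in X_j}[0,\frac{19}{20}\theta_jw_i]$, the set $B_j=\theta_jQ_j+B_{j+1}$ contains a translate of $B_{j+1}$. By Fubini's theorem,
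\[
\vol B_j\ge\Big(\frac{19}{20}\theta_j\Big)^{k_j}\prod_{i\in X_j}w_i\cdot\vol B_{j+1}.
\]
Since $|W_{j+1}|-1\le\frac34(|W_j|-1)$, we have $\sum_j(j-1)k_j=\sum_{j\ge2}(|W_j|-1)\le3d$. Hence
\[
\vol\Core(u)\ge\Big(\frac{19}{20}\cdot\frac14\cdot\frac{27}{64}\Big)^{d}V\ge10^{-d}V.\qedhere
\]
\end{proof}

Restricting the class of extensions only shrinks the weak core. The theorem thus also applies to monotonic convex games and to positive games, with extensions in the same class. It has a counting version as well.

\begin{corollary}
For an integer-valued convex game, one can efficiently compute $V$ such that the number $Z$ of integer vectors in its core satisfies $30^{-d}V\le Z\le11^dV$.
\end{corollary}
\begin{proof}
Let $c(S)=|S|-1$ if $n\in S$, and $c(S)=0$ otherwise. This game is convex, and its core is $[0,1]^d$ in the first $d$ coordinates. By Theorem~\ref{thm:shapley}, $\Core(v+c)$ contains the cubes $z+[0,1]^d$ and is covered by the cubes $z+[-1,2]^d$, where $z$ runs over the integer vectors of $\Core(v)$. So $Z\le\vol\Core(v+c)\le3^dZ$. Apply Theorem~\ref{thm:main} to $v+c$.
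\end{proof}

The collection $\K$ has to depend on the game. Indeed, suppose that a fixed $\K$ omits a coalition $R$. The convex game $v(S)=\binom{|S\cap R|}2+\binom{|S\setminus R|}2$ has $h(R)=0$, so its core has volume zero. Lowering $v(R)$ by $1$ keeps all second differences nonnegative. It also makes $h$ positive on all proper nonempty coalitions, so this extension has a core of positive volume.

We next show that an exponential factor cannot be avoided. As in the oracle lower bounds of \cite{FMV,SF}, we hide a coalition in a symmetric function. Put $\kappa=1/3200$ and define
\begin{equation}\label{eq:hard}
v^\circ(S)=|S|-q(S),\qquad
q(S)=\begin{cases}1-\kappa\big(\frac{|S|}n-\frac12\big)^2&\text{if }\emptyset\ne S\ne N,\\0&\text{otherwise.}\end{cases}
\end{equation}
All second differences of $v^\circ$ are at least $2\kappa/n^2$, so $v^\circ$ is convex. Write payoff vectors as $x=\mathbf1+y$ with $y(N)=0$, and use the coordinates $y_1,\dots,y_d$. Since $q\le1$, the core lies in
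\[
B=\Big\{y\in\R^d\ \Big|\ \sum_{i\le d}(y_i)_+\le1,\ \sum_{i\le d}(-y_i)_+\le1\Big\}.
\]

\begin{theorem}\label{thm:lower}
There is $c>1$ such that, for all large $n$ and every $\K$ with $|\K|\le2^{n/6}$,
\[
\vol\big({\cup\Core}(C^n,\K)(v^\circ)\big)\ge c^{\,d}\vol\Core(v^\circ).
\]
\end{theorem}
\begin{proof}
For $y\in B$, let $R=\{i\le d\mid y_i<0\}$. Call $y$ \emph{good} if
\begin{enumerate}
\item $|R|=\lfloor d/2\rfloor$,
\item $|S\triangle R|\ge n/4$ for all $S\in\K$, and
\item at most $d/40$ of the numbers $|y_1|,\dots,|y_d|$ are smaller than $1/(80d)$.
\end{enumerate}
The part of $B$ with a given $R$ is a product of two simplices, and the sets $R$ of size $k$ together contribute volume $\binom dk^2/d!$. So the first condition retains at least a fraction $1/n$ of $B$. The second excludes at most $2^{n/6}2^{0.82n}$ sets $R$, which for large $n$ is less than half of those of size $\lfloor d/2\rfloor$. For a uniform point with given $R$, each event $|y_i|<1/(80d)$ has probability at most $1/80$. By Markov's inequality, the third condition holds with probability at least $1/2$. Thus the good points have volume at least $\vol B/(4n)$.

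Fix a good $y$ and define
\[
q_R(S)=q(S)+\kappa\Big(\frac14-\frac{|S\triangle R|}{n}\Big)_+^2,\qquad u(S)=|S|-q_R(S).
\]
The added term vanishes on $\K$, and its second differences are at most $2\kappa/n^2$ in absolute value. So $u$ is a convex extension. We claim that $\mathbf1+(1+\eta)y\in\Core(u)$ for $\eta=\kappa/64$. This means $-(1+\eta)y(S)\le q_R(S)$ for all proper nonempty $S$.

The negative entries of $y$, including possibly $y_n$, sum to at least $-1$. Therefore
\[
-y(S)\le1-\sum_{i\in S\triangle R,\ i\le d}|y_i|.
\]
If $|S\triangle R|>n/16$, the sum has at least $d/20$ terms, and by the third condition it is at least $\kappa$. Then
\[
-(1+\eta)y(S)\le(1+\eta)(1-\kappa)\le1-\kappa/4\le q_R(S).
\]
If $|S\triangle R|\le n/16$, then $\big||S|/n-1/2\big|\le1/8$, and so $q_R(S)\ge1-\kappa/64+9\kappa/256\ge1+\eta$.

The claim follows. Hence the weak core has volume at least $(1+\eta)^d\vol B/(4n)$.
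\end{proof}

\subsection{Superadditive extensions and the strong core}

Theorem~\ref{thm:main} relies on what convexity implies about the unknown values. The known constraints alone are much weaker, and superadditivity adds nothing to them.

\begin{theorem}\label{thm:super}
There is $c>0$ such that the game \eqref{eq:hard} satisfies, for every $\K$ with $|\K|=m$,
\[
\vol\big({\cup\Core}(S^n,\K)(v^\circ)\big)\ge\big(c\sqrt{n/\ln(2m)}\big)^{d}\vol\Core(v^\circ).
\]
\end{theorem}
\begin{proof}
Suppose $x(N)=v^\circ(N)$ and $x(S)\ge v^\circ(S)$ for all $S\in\K$. Then $S\mapsto\min\{v^\circ(S),x(S)\}$ is a superadditive extension with $x$ in its core. As $q\ge1/2$ on proper nonempty coalitions, $\mathbf1+y$ lies in the weak core whenever $y(N)=0$ and $y(S)\ge-1/2$ for all $S\in\K$.

Choose $y_1,\dots,y_d$ independently and uniformly from $[-t,t]$, where $t=(8d\ln(2m))^{-1/2}$. Up to sign, each $y(S)$ is a sum of at most $d$ of them. By Hoeffding's inequality, $y(S)<-1/2$ has probability at most $1/(2m)$. So the weak core has volume at least $(2t)^d/2$, whereas $\vol B\le4^d/d!\le(4e/d)^d$.
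\end{proof}

The strong core suffers the same loss, even for convex extensions.

\begin{theorem}\label{thm:strong}
There is $c>0$ such that the game $v(S)=|S|^2/2$ satisfies, for every $\K$ with $|\K|=m$,
\[
\vol\Core(v)\ge\big(c\sqrt{n/\ln(2m)}\big)^{d}\vol\big({\cap\Core}(C^n,\K)(v)\big).
\]
\end{theorem}
\begin{proof}
The core is a translate of the standard permutohedron and has volume $n^{n-2}$ \cite{Postnikov}. Let $Y$ be the strong core translated by $-\frac n2\mathbf1$. We may assume $\vol Y>0$.

For $z\in\{\pm1\}^N$, put $\theta=\theta(z)=\max_{S\in\K}|z(S)|$. The second differences of $v$ equal $1$, so $v(S)+\frac12(z(S)-\theta)_+^2$ is a convex extension. Let $R=\{i\mid z_i=1\}$ and $r=|R|$. Since $N\in\K$, we have $r\ge(n-\theta)/2$. Every $y\in Y$ therefore satisfies
\[
y(R)\ge\tfrac12r^2+\tfrac12(r-\theta)_+^2-\tfrac12rn\ge r\big(r-\theta-\tfrac n2\big)\ge-\tfrac32n\theta.
\]
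Now $\langle y,z\rangle=2y(R)$. Using both $z$ and $-z$, we obtain $|\langle y,z\rangle|\le3n\theta(z)$.

For uniformly random $z$, the standard bound on a maximum of subgaussian variables gives $\E\theta(z)\le\sqrt{2n\ln(2m)}$. A uniform point $s$ of $[-1,1]^d\times\{0\}$ can be coupled with $z$ so that $s=\E[z\mid s]$. By Jensen's inequality,
\[
\E\max_{y\in Y}|\langle y,s\rangle|\le M:=3n\sqrt{2n\ln(2m)}.
\]
The maximum is thus at most $2M$ on at least half of the cube. So the polar of $\operatorname{conv}(Y\cup-Y)\subseteq\R^d$ has volume at least $M^{-d}/2$. By the Blaschke--Santal\'o inequality, the product of the volumes of a centrally symmetric convex body and its polar is at most $(2\pi e/d)^d$. Hence $\vol Y\le2(2\pi eM/d)^d$, which proves the claim.
\end{proof}

\subsection{Player-centered games}

An incomplete game is \emph{$i$-centered} if $\K=\{S\mid i\in S\}\cup\{\emptyset\}$. Suppose that it is monotonic and convex on $\K$. \v{C}ern\'y and Grabisch \cite{CG} show that its weak core $\cup\Core(C^n_+,\K)(v)$ is the core of the extension that vanishes outside $\K$. In the coordinates $N\setminus i$, this core is the polymatroid $P(p)$ with $p(A)=v(N)-v(N\setminus A)$. Every polymatroid arises in this way.

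We reduce the volume of $P(p)$ to a Gaussian integral, and evaluate the integral by discretizing the control formula of Bou\'e and Dupuis \cite{BD}. The idea of replacing independent Gaussians by weakly correlated ones of logarithmic rank comes from \cite{CHLT}. Related uses of vectors and dimension reduction appear in \cite{Meka} and, for submodular functions, in \cite{AUV}. Below, $\gamma$ is a standard Gaussian vector in $\R^d$.

\begin{lemma}\label{lem:gauss}
Fix $L\ge1$ and $\varepsilon>0$. Let $\Phi\colon\R^d\to[0,\infty)$ be convex, with $\Phi(0)=0$ and an $L$-Lipschitz gradient. Suppose that its Hessian has nonnegative entries almost everywhere. Then $\ln\E e^{-\Phi(\gamma)}$ can be computed deterministically within $\pm\varepsilon d$, using polynomially many arithmetic operations and evaluations of $\Phi$ and $\nabla\Phi$.
\end{lemma}
\begin{proof}
Let $T\ge L$ be an integer and $\tau=1/T$. For a random vector $\xi$, define
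\[
\mathcal HU(x)=-\ln\E e^{-U(x+\sqrt\tau\gamma)},\qquad
\mathcal S_\xi U(x)=\min_y\Big\{\frac{\|y\|^2}{2\tau}+\E U(x+y+\sqrt\tau\xi)\Big\}.
\]
Both operators are monotone and commute with adding constants. Hence they do not increase the supremum distance between two functions. We want $\mathcal H^T\Phi(0)=-\ln\E e^{-\Phi(\gamma)}$. Put $U_k=\mathcal S_\gamma^k\Phi$.

\smallskip
\emph{Step 1: the Hessians.} Write $|A|$ for the entrywise absolute value of a matrix. Let $C_0=L$ and $C_{k+1}=C_k+\tau C_k^2$. We claim that $U_k$ is convex with an $L$-Lipschitz gradient, and that almost everywhere
\begin{equation}\label{eq:hess}
\nabla^2U_k=A+E,\qquad 0\preceq A\preceq LI,\quad \big\||A|\big\|\le C_k,\quad \|E\|\le k\tau^2L^3.
\end{equation}
For $k=0$ this holds with $E=0$, because the entries are nonnegative.

The matrices of the form \eqref{eq:hess} make up a compact convex set. So each Hessian $H$ of the smooth convex function $x\mapsto\E U_k(x+\sqrt\tau\gamma)$ is again of the form $A+E$, and $0\preceq H\preceq LI$. Differentiating the optimality condition for $y$ shows that $\nabla^2U_{k+1}(x)=\varphi(H):=H(I+\tau H)^{-1}$ for one such $H$. We have
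\[
\varphi(H)-\varphi(A)=(I+\tau A)^{-1}E(I+\tau H)^{-1},\qquad
\|\varphi(A)-(A-\tau A^2)\|\le\tau^2L^3.
\]
Thus the claim holds for $k+1$, with $A-\tau A^2$ in place of $A$.

\smallskip
\emph{Step 2: replacing $\mathcal H$ by $\mathcal S_\gamma$.} Fix $x$ and $U=U_k$. Let $\nu_y$ be the law of $x+y+\sqrt\tau\gamma$, and let $\mu$ be the probability measure proportional to $e^{-U}\nu_0$. The relative entropy is
\[
D(\nu_y\|\mu)=\frac{\|y\|^2}{2\tau}+\E_{\nu_y}U-\mathcal HU(x).
\]
The measure $\mu$ is $1/\tau$-strongly log-concave. The logarithmic Sobolev inequality \cite{BE} therefore gives
\[
D(\nu_y\|\mu)\le\frac\tau2\,\E_{\nu_y}\Big\|\nabla\ln\frac{d\nu_y}{d\mu}\Big\|^2=\frac\tau2\,\E_{\nu_y}\|y/\tau+\nabla U\|^2.
\]
At the optimal $y$, we have $y/\tau=-\E_{\nu_y}\nabla U$. The last expectation is then the variance of $\nabla U$, which is at most $L^2\tau d$. Hence $0\le\mathcal S_\gamma U_k-\mathcal HU_k\le\tau^2L^2d/2$. Summing over $k$,
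\begin{equation}\label{eq:err1}
|\mathcal H^T\Phi(0)-U_T(0)|\le\tau L^2d/2.
\end{equation}

\smallskip
\emph{Step 3: replacing $\gamma$ by a vector with small support.} Let $\delta>0$ and $\ell=\lceil2\delta^{-2}\ln(2d)\rceil$. Greedily choose $d$ vectors in $\{\pm\ell^{-1/2}\}^\ell$ whose pairwise inner products have absolute value at most $\delta$. This is possible, since by Hoeffding's inequality each chosen vector excludes at most a fraction $1/d$ of the polynomially many candidates. Let $G$ have these vectors as rows, put $\Sigma=GG^{\mathsf T}$, and let $\zeta$ be standard Gaussian in $\R^\ell$.

The matrix $\Sigma$ is positive semidefinite with unit diagonal. By \eqref{eq:hess}, for $k\le T$,
\[
|\langle\nabla^2U_k,\Sigma-I\rangle|\le\delta\sum_{i,j}|A_{ij}|+\|E\|(\operatorname{tr}\Sigma+d)\le(\delta C_T+2\tau L^3)d.
\]
Let $\gamma_s$ be centered Gaussian with covariance $s\Sigma+(1-s)I$. Gaussian integration by parts gives
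\[
\E U_k(x+\sqrt\tau G\zeta)-\E U_k(x+\sqrt\tau\gamma)
=\frac\tau2\int_0^1\E\langle\nabla^2U_k(x+\sqrt\tau\gamma_s),\Sigma-I\rangle\,ds.
\]

Next, partition $\R$ into finitely many intervals. Let $\hat\zeta_a$ be the conditional expectation of $\zeta_a$ given the interval that contains it. We choose the partition, depending only on $\delta$, so that $\E(\zeta_a-\hat\zeta_a)^2\le\delta$. Then $\xi=G\hat\zeta$ takes polynomially many values. The vector $G\zeta-\xi$ has conditional mean zero and mean squared norm at most $\delta d$. So replacing $G\zeta$ by $\xi$ changes the expectation of $U_k$ by at most $L\tau\delta d/2$.

These bounds are uniform in $x$, so they survive the minimization over $y$. Summing over $k$,
\begin{equation}\label{eq:err2}
|\mathcal S_\xi^T\Phi(0)-U_T(0)|\le(\delta C_T+2\tau L^3+L\delta)\,d/2.
\end{equation}
Choose first $T$ and then $\delta$, depending only on $L$ and $\varepsilon$, so that the bounds \eqref{eq:err1} and \eqref{eq:err2} add up to at most $\varepsilon d/2$.

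\smallskip
\emph{Step 4: the computation.} Let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$. Then $\mathcal S_\xi^T\Phi(0)$ is the minimum of
\[
\Psi(y)=\E\Big[\sum_{k=1}^T\frac{\|y_k\|^2}{2\tau}+\Phi\Big(\sum_{k=1}^T(y_k+\sqrt\tau\xi_k)\Big)\Big],
\]
where $y_k$ is a function of $\xi_1,\dots,\xi_{k-1}$. There are polynomially many outcomes and variables. In the norm $(\E\sum_k\|y_k\|^2/\tau)^{1/2}$, the function $\Psi$ is $1$-strongly convex and has a $(1+L)$-Lipschitz gradient. Moreover, $0\le\min\Psi\le\Psi(0)\le Ld/2$. Gradient descent from $0$ therefore reaches accuracy $\varepsilon d/2$ in a number of steps that depends only on $L$ and $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:ptas}
For every fixed $\varepsilon>0$, there is an efficient algorithm that estimates the volume of a polymatroid in $\R^d$ within a factor $(1+\varepsilon)^d$. In particular, this holds for the weak core $\cup\Core(C^n_+,\K)(v)$ of a monotonic convex player-centered game.
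\end{theorem}
\begin{proof}
If $p(j)=0$ for some $j$, the volume is zero. Otherwise, divide each coordinate by its weight from Lemma~\ref{lem:box}. This divides the volume by a known number and gives a down-closed polytope $Q$ with
\[
[0,1]^d\subseteq Q\subseteq\Big\{x\ge0\ \Big|\ \sum_jx_j\le d\Big\}.
\]
For a small constant $s>0$, put $\eta=s^2$ and
\[
Z=\int_{\R^d}\exp\Big(-\frac{\dist(x,Q)^2}{2\eta^2}-\frac{\eta^2\|x\|^2}2\Big)dx.
\]

To bound $Z$ from above, write $x=x'+y$ with $x'$ the nearest point of $Q$. Let $k\in\Z^d$ be a nearest integer vector to $y/s$. Then $\|y\|\ge s\|k\|/2$. The points with a given $k$ lie in a translate of $Q+s[0,1]^d\subseteq(1+s)Q$. Hence
\[
Z\le\Big((1+s)\sum_{t\in\Z}e^{-t^2/(8\eta)}\Big)^{d}\vol Q.
\]

To bound $Z$ from below, tile the nonnegative orthant by the cubes $(k+[0,1]^d)/s$. A cube that meets $Q$ has $\sum_jk_j\le sd$. The number of such cubes is at most $\sum_{k\ge0}s^{k_1+\dots+k_d-sd}=(s^s(1-s))^{-d}$. Since $Q$ is down-closed, the cube with $k=0$ contains the largest part of $Q$. On that part, the integrand is at least $e^{-\eta d/2}$. Hence
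\[
Z\ge\big(e^{-\eta/2}s^s(1-s)\big)^{d}\vol Q.
\]
Both bases tend to $1$ as $s\to0$, so it suffices to estimate $Z$. Substituting $x=\gamma/\eta$ gives
\[
Z=(2\pi/\eta^2)^{d/2}\,\E e^{-\Phi(\gamma)},\qquad\Phi(x)=\tfrac L2\dist(x,\eta Q)^2,\qquad L=\eta^{-4}.
\]

The function $\Phi$ is convex and nonnegative, vanishes at $0$, and has an $L$-Lipschitz gradient. Almost everywhere, its Hessian is $L$ times the orthogonal projection onto the normal space of a face of $Q$.

The normal space of a face of $P(p)$ is spanned by some unit vectors and by the indicators of the sets $A$ with $z(A)=p(A)$ throughout the face. These sets are closed under intersection. So the normal space is closed under entrywise products, and is therefore spanned by indicators of pairwise disjoint sets. After rescaling, it is spanned by nonnegative vectors with disjoint supports. The orthogonal projection onto such a space has nonnegative entries.

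Thus Lemma~\ref{lem:gauss} applies. Evaluating $\Phi$ and $\nabla\Phi$ amounts to finding a nearest point of $\eta Q$, which is the third task of Theorem~\ref{thm:tools}. Since $\nabla\Phi$ is Lipschitz and the number of gradient steps is constant, it suffices to round all real constants to polynomially many bits.
\end{proof}

\section{Conclusions}

We measured approximations of the core by volume. For convex games, polynomially many adaptively chosen values bring the weak core within a constant factor per dimension of the true core, and this is optimal up to the constant. Neither superadditive extensions nor the strong core admit such a bound.

Three questions remain open.
\begin{enumerate}
\item What is the best constant in Theorem~\ref{thm:main}? We have not tried to optimize it.
\item Does every convex game have a collection of only $O(n)$ coalitions that achieves a constant factor per dimension?
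\item Does Theorem~\ref{thm:ptas} extend from polymatroids to the cores of all convex games? Theorem~\ref{thm:lower} does not exclude this, because the individual cores may have almost equal volumes while their union is much larger.
\end{enumerate}
Even for polymatroids, the degree of our polynomial grows very quickly with $1/\varepsilon$, and a practical scheme would need further ideas.

\end{document}
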